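# Minimax Regret for Personalized Treatments When Strategic Agents Have Lipschitz Best Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner learns a treatment rule with $k$ parameters from $N$ agents, who arrive in $T$ batches of size $n$ and manipulate $d$ covariates. Munro (2021) bounds the regret of a gradient experiment in the limit of infinite batches. At finite sample sizes, experiments that learn from payoffs alone face a regret barrier of order $k\sqrt N$. We use the agents' reports to break this barrier without a parametric model of behavior. We assume bounded reports and payoffs, smooth rules, utility that is monotone in the treatment, and best responses that are locally Lipschitz in the rule. For a Lipschitz, strongly concave objective that is smooth at its optimum, we obtain regret $O(\sqrt{rkN})$ plus a term logarithmic in $T$ at fixed $n$ and $k$. Here $r\le k$, and $r\le(d+1)(d+2)/2$ if the rules have free quadratic terms. For a Lipschitz objective that need not be concave, with the behavioral assumptions holding on a ball of rules, the leading term is $\tilde O(k^{1/(d+3)}N^{(d+2)/(d+3)})$. Lower bounds match the first leading term up to a constant, and the second up to logarithms for fixed $d$.

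**Keywords:** Design of Experiments, Strategic Behavior, Minimax Regret
**JEL Codes:** D82, C90, C61

## 1 Introduction

Credit scores, personalized prices and content rankings often depend on many parameters, while the people subject to them control only a few inputs. A planner who wants to tune such a rule must experiment, because changing the rule changes what people report. This paper asks how the cost of that experiment depends on the number $k$ of parameters and the number $d$ of manipulable covariates.

Munro (2021) proposes announcing a slightly different parameter to each agent, regressing payoffs on the perturbations, and taking a gradient step. Theorem 2 of that paper treats a $\sigma$-strongly concave objective with gradient bounded by $M$. It gives time-weighted average regret $O(M^2/(\sigma T))$ after $T$ batches, in the limit where the batch size $n$ is infinite. Sampling noise and the cost of the perturbations vanish in this limit. With $N=nT$ agents they do not, and the best total regret available from bandit optimization is of order $k\sqrt N$, even for smooth objectives (Shamir, 2013).

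Bandit methods ignore the fact that agents optimize. Suppose utility is monotone in the treatment and best responses are locally Lipschitz in the rule. Then an agent ignores any small change that preserves the value and slope of the rule at her report. Most of a $k$-dimensional perturbation is therefore noise for her. The difficulty is that the relevant directions depend on her report, which she chooses after seeing the perturbation. We show that this selection causes no bias if the planner also keeps the directions that change the *curvature* of the rule at the report.

The first contribution is a finite-sample, rate-optimal version of Munro's theorem under these two behavioral assumptions, for smooth rules and bounded reports and payoffs. We project each perturbation onto $r$ directions computed from the agent's report. If the objective is also smooth at its optimum, total regret, including the cost of experimenting, has leading term $O(\sqrt{rkN})$ as $T$ grows. With one manipulable covariate and free quadratic terms, $r=3$ however large the rest of the model is. We give a family of problems on which the minimax regret has order $\sqrt{rkN}$, while every payoff-only experiment incurs order $k\sqrt N$.

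The second contribution removes concavity, which Munro notes the planner cannot verify. Suppose that best responses are locally Lipschitz throughout a ball of smooth rules and that the objective is Lipschitz there. We construct exact importance weights for endogenous reports. They give regret with leading term $\tilde O(k^{1/(d+3)}N^{(d+2)/(d+3)})$, which is optimal up to logarithms for fixed $d$. The generic guarantee has exponent $(k+1)/(k+2)$.

After reviewing related work, we describe the model and the experiment in Section 2. Section 3 states the results and Appendix A proves them.

**Literature Review** For smooth, strongly concave objectives observed through noisy values, regret of order $k\sqrt N$ is attainable up to logarithms and is unavoidable (Agarwal et al., 2010; Shamir, 2013; Akhavan et al., 2020). Under concavity alone, Lattimore and György (2023) obtain $k^{3/2}\sqrt N$ and Rajaraman and Han (2026) prove a lower bound of $k^{4/3}\sqrt N$, again up to logarithms. For Lipschitz objectives the exponent of $N$ is $(k+1)/(k+2)$ (Kleinberg et al., 2008). Jagadeesan et al. (2022) use performative feedback to replace $k$ by a zooming dimension, which may still equal $k$. Munro (2022) drops concavity by applying Bayesian optimization to noisy values.

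Other work gains efficiency by restricting the response. Björkegren et al. (2020) and Miller et al. (2021) fit structural models, and Izzo et al. (2021) consider responses to a known low-dimensional statistic. Du et al. (2026) avoid a response model, obtain stationarity guarantees polynomial in $k$, and suggest dimension reduction as a possible improvement. The closest paper is Chen et al. (2024), whose split between fixed and manipulable covariates we adopt. They assume finitely many possible reports, summarize a rule by its values at all of them, and prove convergence when a kernel model of behavior is correctly specified. We allow continuous reports, fit no behavioral model, and bound regret from both sides.

With exogenous covariates, the gain from exploring in treatments rather than parameters is known (Vemula et al., 2019), as is smoothed importance weighting for continuous treatments (Krishnamurthy et al., 2019). Our two identities, Theorem 1 and Lemma 2, carry these ideas over to covariates that respond to the randomization. Replacing a schedule by its tangent is a classical device in public finance (Saez, 2001), and Blomquist et al. (2015) derive a related dimension reduction for scalar choices under general heterogeneity. Curvature enters our identities much as the Hessian enters the Kac–Rice formula (Azaïs and Wschebor, 2009).

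The remaining tools are standard. We use the smoothing of Flaxman et al. (2005), the weighted gradient analysis of Lacoste-Julien et al. (2012), and the exponential weights of Auer et al. (2002). Within-batch perturbation follows Wager and Xu (2019) and Munro (2021). The lower bounds adapt constructions of Shamir (2013) and Kleinberg et al. (2008).

## 2 Model and Experiment Design

Each agent has a private type $\theta$, drawn i.i.d. from an unknown distribution. The type determines three things:

- Fixed covariates $Z=z(\theta)$, of any dimension.
- A nonempty compact set $\mathcal X_\theta\subseteq\mathcal X=[-1,1]^d$ of feasible reports, and a utility $U(w,x,\theta)$ that is continuous in the treatment $w$ and report $x$.
- The planner's payoff $\pi(w,x,\theta)\in[0,1]$. Munro (2021) uses the form $\pi(w,y(w,\theta))$.

A *rule* is a real function $f(x,z)$ that is $C^3$ in $x$ near $\mathcal X$. An agent who is shown $f$ reports
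$$X(f,\theta)\in\arg\max_{x\in\mathcal X_\theta}U(f(x,Z),x,\theta)$$
and receives $W=f(X,Z)$. Ties are broken by a fixed selection, and all functions are measurable. The planner observes $X$, $Z$ and the payoff. Let $V(f)$ be the expected payoff.

The policy class is $\{w_\beta:\beta\in B\}$, where $B\subset\mathbb R^k$ is compact and convex. The objective is $\Pi(\beta)=V(w_\beta)$. In each period $t=1,\dots,T$, a *design* announces a rule to each of $n$ new agents, using earlier periods' data and its own randomization. With $\pi_i^t$ the realized payoffs, define
$$\Delta_t=\sup_{\beta\in B}\Pi(\beta)-\frac1n\sum_{i=1}^n\mathbb E\,\pi_i^t,\qquad R=n\sum_{t=1}^T\Delta_t,\qquad N=nT .$$
Regret is thus charged to the rules that agents actually face.

Let $m=(d+1)(d+2)/2$. We identify $q\in\mathbb R^m$ with the polynomial in $x$ of degree at most two whose monomial coefficients are $q$. Let $\tau_xf\in\mathbb R^m$ be the second-order Taylor polynomial of $f(\cdot,z)$ at $x$, and set
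$$\|f\|=\sup_{x\in\mathcal X,\,z}|\tau_xf|_\infty .$$
This norm is equivalent to the $C^2$ norm, and $\|\tau_xf\|\le\|f\|$. We write $|\cdot|$ for the Euclidean norm. The symbols $c_d,C_d$ denote positive constants that depend only on $d$ and may change between uses.

A rule $f$ is *regular for $\theta$* if, for $q$ near $0\in\mathbb R^m$, the best response to $f+q$ is unique and Lipschitz in $q$. The neighborhood and Lipschitz constant may depend on $f$ and $\theta$. Neither appears in our bounds.

**Example 1. Strategic Classification**

Let $U=w-c(x,\theta)$, where $\mathcal X_\theta$ is convex and $c$ is $\lambda$-strongly convex in $x$. Kinked costs and corner solutions are allowed. If $f$ and $g$ have Hessians at most $(\lambda-\alpha)I$, with $\alpha>0$, both of the agent's problems are $\alpha$-strongly concave. Adding their optimality inequalities gives
$$|X(f,\theta)-X(g,\theta)|\le\alpha^{-1}\sup_x|\nabla f-\nabla g|.\tag{1}$$
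So every rule with Hessian strictly below $\lambda I$ is regular.

**Example 2. Price Discrimination**

A buyer with linear demand and valuation $v$ has $U=\frac12(v-w)_+^2-c(x,\theta)$ at price $w$. Take $c$ and $\mathcal X_\theta$ as above. The same argument shows that $f$ is regular if $|\nabla f|^2+(v-f)_+\|\nabla^2f\|_{\rm op}<\lambda$ on $\mathcal X$.

### 2.1 Optimizing Personalized Policy

Let $B^+$ be an open convex set containing $B$, which leaves room for perturbations.

**Assumption 1.** (a) For each $\theta$, the function $U(\cdot,x,\theta)$ is nondecreasing for all $x$ or nonincreasing for all $x$. (b) The function $w_\beta(x,z)$ is $C^4$ in $(x,\beta)$ with bounded derivatives, and each $w_\beta$ with $\beta\in B^+$ is regular for every $\theta$.

Munro (2021) assumes that the best response is $C^1$ in $\beta$. This implies regularity when the class has free quadratic terms, meaning that $m$ of the parameters enter only as an additive polynomial $q$. For other classes regularity is an additional restriction. Monotonicity and boundedness are also additional.

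When $\theta$ is fixed, we regard rules as functions of $x$ alone and write $X(f)$.

**Lemma 1.** *Under Assumption 1(a), let $f$ be regular for $\theta$. There is a constant $C$ such that all rules $g,g'$ sufficiently close to $f$ in $\|\cdot\|$ have unique best responses, and*
$$|X(g)-X(g')|\le C\Big(|(g-g')(X(g))|+|\nabla(g-g')(X(g))|\Big).$$

**Assumption 2.** $\Pi$ is $\sigma$-strongly concave and $M$-Lipschitz on $B^+$.

These are the conditions on the objective in Munro's Theorem 2. We localize them because they cannot both hold on all of $\mathbb R^k$. Let $\beta^*$ maximize $\Pi$ over $B$.

**Payoff-Only Approach** Draw $\epsilon$ from the density $\rho(\epsilon)\propto(1-|\epsilon|^2)_+^2$ on $\mathbb R^k$, and define
$$s(\epsilon)=-\nabla\log\rho(\epsilon)=\frac{4\epsilon}{1-|\epsilon|^2},\qquad \Pi_h(\beta)=\mathbb E\,\Pi(\beta+h\epsilon).$$
If the planner announces $w_{\beta+h\epsilon}$, then $(\pi-\frac12)s(\epsilon)/h$ is unbiased for $\nabla\Pi_h(\beta)$. Its variance can be of order $k^2/h^2$.

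**Projected Experiment** Say that the class *has rank at most $r$*, where $r\ge1$, if there are orthogonal projections $P(x,z,\beta)$ on $\mathbb R^k$, of rank at most $r$ and $C^1$ in $(x,\beta)$, with two properties:

1. The range of $P(x,z,\beta)$ contains $\nabla_\beta\partial_x^\alpha w_\beta(x,z)$ for every multi-index $|\alpha|\le2$.
2. The vector $H$ with entries $H_i=\sum_l\partial P_{il}/\partial\beta_l$ satisfies $K:=\sup|H|<\infty$.

This concerns only the known policy class. The choice $P=I$ always gives $r=k$ and $H=0$.

If the class has free quadratic terms, the $k\times m$ matrix $A$ of the vectors in property 1 has an $m\times m$ block with bounded inverse. Then $P=A(A^\top A)^{-1}A^\top$ gives $r=m$. The rest of the rule may be, for example, a smooth neural network in $(x,z)$. Likewise, $r=d+1$ for rules that are affine in $x$ and have free affine terms. In either case, if the rule is linear in $\beta$ then $K=0$.

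Fix $h_0>0$ such that $h_0K\le1$ and $B^+$ contains every point within distance $h_0$ of $B$.

> **Algorithm 1: Projected Online Experiment**
>
> **Input:** $\hat\beta^0\in B$ and deterministic perturbation sizes $h_t\in(0,h_0]$.
>
> For $t=1,\dots,T$:
>
> 1. For each agent $i$, draw $\epsilon_i\sim\rho$ independently and announce $w_{\beta_i}$, where $\beta_i=\hat\beta^{t-1}+h_t\epsilon_i$.
> 2. Observe $(X_i,Z_i,\pi_i)$. Let $P_i,H_i$ be the values of $P,H$ at $(X_i,Z_i,\beta_i)$.
> 3. Compute $\hat\Gamma^t=\frac1n\sum_i\Gamma_i$, where $\Gamma_i=(\pi_i-\frac12)\big(P_is(\epsilon_i)/h_t-H_i\big)$.
> 4. Let $\hat\beta^t$ be the Euclidean projection onto $B$ of $\hat\beta^{t-1}+\frac{2}{\sigma(t+1)}\hat\Gamma^t$.
>
> **Output:** $\hat\beta^T$.

## 3 Theoretical Results

The agent influences $P_i$ after seeing her perturbation. The first result shows that the estimate is nevertheless unbiased, and that one factor of $k$ in its variance becomes $r$.

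**Theorem 1.** *Under Assumption 1, suppose the class has rank at most $r$. If a period of Algorithm 1 has center $\beta\in B$ and perturbation size $h\le h_0$, then*
$$\mathbb E\,\Gamma_i=\nabla\Pi_h(\beta),\qquad \mathbb E|\Gamma_i|^2\le\frac{11rk}{h^2}.$$

The proof, in Appendix A, shows that the unknown derivatives of the best response cancel in an integration by parts. This yields the main regret bound.

**Theorem 2.** *Under Assumptions 1 and 2, suppose the class has rank at most $r$. Algorithm 1 satisfies the following for all $n,T\ge1$.*

*(a) For any choice of the $h_t$,*
$$\frac1T\sum_{t=1}^Tt\Delta_t\le\frac{M^2}\sigma+\frac1T\sum_{t=1}^T\left(\frac{11rk}{\sigma nh_t^2}+tMh_t\right).$$

*(b) Suppose also that*
$$\Pi(\beta^*+u)+\Pi(\beta^*-u)\ge2\Pi(\beta^*)-L|u|^2\quad\text{for }|u|\le h_0.\tag{2}$$
*Set $h_t=\min\{h_0,(22rk/(\sigma Lnt))^{1/4}\}$ and $a=M^2/\sigma+11rk/(\sigma nh_0^2)$. Then*
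$$\frac1T\sum_{t=1}^Tt\Delta_t\le a+5\sqrt{\frac{rkLT}{\sigma n}},\qquad R\le na\log(eT)+15\sqrt{\frac{L}{\sigma}\,rkN}.$$

Take $h_t=h_0n^{-\alpha}$ with $0<\alpha<1/2$ and let $n\to\infty$. The bound in (a) tends to $M^2/\sigma$. This recovers the rate of Munro's Theorem 2 in expectation, with a constant at most twice the one stated there. Condition (2) holds whenever $\nabla\Pi$ is $L$-Lipschitz.

**Corollary 1.** *Under the conditions of Theorem 2(b),*
$$\mathbb E|\hat\beta^T-\beta^*|^2\le\frac{4a}{\sigma T}+\frac{20}\sigma\sqrt{\frac{rkL}{\sigma N}}.$$

### 3.1 Comparison with Payoff-Only Experiments

A design is *payoff-only* if the only data it uses are earlier rules and payoffs. This includes Munro's experiment and every bandit algorithm applied to $\Pi$. In the lower bounds, designs may announce any rules, including rules outside the class.

**Theorem 3.** *Let $d\ge0$, let $r=d+1$, and let $k$ be a multiple of $r$. There are a class with $k$ parameters and rank at most $r$, and a family of populations satisfying Assumptions 1 and 2 and condition (2) with*
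$$h_0=\tfrac14,\qquad\sigma=\tfrac r{8k},\qquad L=3\sigma,\qquad M^2=\tfrac98\sigma,$$
*such that the following hold.*

*(a) If $N\ge rk$, every design has $R\ge\max\{n,\sqrt{rkN}\}/160$ for some population.*

*(b) If $N\ge k^2$, every payoff-only design has $R\ge k\sqrt N/160$ for some population.*

On this family, Theorem 2 gives $R=O((n+k^2)\log(eT)+\sqrt{rkN})$ with a universal constant. Once $T$ is large enough for the last term to dominate, the minimax regret is $\Theta(\sqrt{rkN})$. Among payoff-only designs it is $\Theta(k\sqrt N)$, attained by taking $P=I$. The improvement by $\sqrt{k/r}$ is therefore out of reach for any such design.

### 3.2 Objectives That Are Not Concave

To search globally, we need the behavioral assumptions to hold on a ball of rules. The numerical radii below only fix the units of the treatment.

**Assumption 3.** Every rule with $\|f\|\le2$ is regular for every $\theta$, and any two such rules satisfy
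$$|V(f)-V(g)|\le L_1\sup_{x,z}\big(|f-g|+|\nabla_x(f-g)|\big).$$

By (1), this holds in Example 1 when $\lambda\ge6d+1$ and payoffs are uniformly Lipschitz in $(w,x)$.

The next lemma says that an agent behaves as if she faced the Taylor polynomial of her rule at her own report. It also gives the density of that polynomial.

**Lemma 2.** *Under Assumptions 1(a) and 3, fix $\theta$ and a rule $f$. Let $q$ have a density $\rho_0$ that vanishes outside an open set $O$ on which $\|f+q\|\le2$. Put $X=X(f+q)$ and $p=\tau_X(f+q)$. The quadratic rule $p$ induces the same report, treatment and payoff as $f+q$. Moreover, $p$ has density*
$$p\mapsto\rho_0(p-\tau_{X(p)}f)\quad\text{on }[-2,2]^m.$$

At the realized $p$, this density depends on $\theta$ only through the observed $X$ and $Z$. It can therefore serve as a propensity score.

A sharp rate requires perturbations that spread out the curvature while barely changing value and slope. For $0<h\le1$ and $\omega_{ij}=e_i+e_j$, let $\zeta=\chi+q$, where
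$$\chi(x)=h^2\sum_{1\le i\le j\le d}\Big[u_{ij}\cos(\omega_{ij}\cdot x/h)+u'_{ij}\sin(\omega_{ij}\cdot x/h)\Big].$$
The pairs $(u_{ij},u'_{ij})$ are uniform on the disc of radius $c$, the vector $q$ is uniform on $(-ch,ch)^m$, and all are independent. Choose $c>0$, depending only on $d$, so that $\|\zeta\|\le1$ for every $h\le1$. With $\rho_0$ the density of $q$, the density of $\tau_x\zeta$ at a fixed $x$ is the known function
$$\nu_x(p)=\mathbb E\,\rho_0(p-\tau_x\chi).$$

> **Algorithm 2: Importance-Weighted Experiment**
>
> **Input:** a finite class $\mathcal W$ and a positive number $\Lambda\ge\log|\mathcal W|$.
>
> Set $h=\min\{1,(\Lambda/N)^{1/(d+3)}\}$ and $\eta=\min\{1/(2n),h^{d+2}\}$. Let $\mu_1$ be uniform on $\mathcal W$. For $t=1,\dots,T$:
>
> 1. For each agent, independently draw $w_i\sim\mu_t$ and $\zeta_i$. Announce $w_i+\zeta_i$.
> 2. Observe $(X_i,Z_i,\pi_i)$. Evaluating all rules at $Z_i$, set $p_i=\tau_{X_i}(w_i+\zeta_i)$ and
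> $$\hat\ell_i(w)=\frac{(1-\pi_i)\,\nu_{X_i}(p_i-\tau_{X_i}w)}{\sum_{w'}\mu_t(w')\,\nu_{X_i}(p_i-\tau_{X_i}w')}.$$
> 3. Set $\mu_{t+1}(w)\propto\mu_t(w)\exp\big(-\eta\sum_i\hat\ell_i(w)\big)$.

**Theorem 4.** *Under Assumptions 1(a) and 3, suppose every rule in $\mathcal W$ has norm at most $1$. Relative to the best rule in $\mathcal W$, Algorithm 2 has*
$$R\le C_d(1+L_1)\Big(n\Lambda+\Lambda^{\frac1{d+3}}N^{\frac{d+2}{d+3}}\Big).\tag{3}$$
*Suppose instead that $\|w_\beta\|\le1$ and $\|w_\beta-w_{\beta'}\|\le|\beta-\beta'|$ on $B$, and that $B$ lies in a ball of radius $D$. Then Algorithm 2, run on a minimal $1/T$-net of $B$, satisfies (3) relative to the whole class with $\Lambda=k\log(2+2DT)$.*

As $n\to\infty$, the bound on average regret becomes $O(k\log(2+2DT)/T)$. The $1/T$ rate thus survives without concavity, up to a factor of $k$ and a logarithm. The second term in (3) is optimal up to the logarithm.

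**Theorem 5.** *Let $k$ be a multiple of $d+1$ and let $N\ge k$. There are a class as in Theorem 4 with $D=\sqrt k$, and a family of populations satisfying Assumptions 1(a) and 3 with $L_1\le C_d$, such that every design has*
$$R\ge c_d\,k^{\frac1{d+3}}N^{\frac{d+2}{d+3}}$$
*for some population.*

## 4 Conclusion

When utility is monotone in the treatment and best responses are locally Lipschitz, an agent's report reveals which part of an experiment mattered to her. For smooth, strongly concave objectives, this reduces the leading regret term from $k\sqrt N$ to $\sqrt{rkN}$. For Lipschitz objectives under Assumption 3, it makes the regret exponent depend on the number of manipulable covariates rather than the number of parameters.

The results do not cover agents who jump between distant reports. Theorem 3 uses classes with $r=d+1$, and leaves open whether a rank of order $d^2$ is the right cost for curved rules. Algorithm 2 enumerates its policy class, so an efficient implementation also remains open.

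## A Proofs

We use three facts from Evans and Gariepy (1992):

- A locally Lipschitz map is differentiable almost everywhere.
- The divergence of a Lipschitz vector field on a ball integrates to zero if the field vanishes on the boundary.
- By the area formula, an injective locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^m$ preserves Lebesgue measure if its Jacobian determinant is $1$ almost everywhere.

### A.1 Proof of Lemma 1

Suppose $U$ is nondecreasing in $w$. In the other case, reverse the sign of the quadratic term below. By regularity, $q\mapsto X(f+q)$ is single-valued and $A_0$-Lipschitz on $\{|q|\le a_0\}$ for some $a_0,A_0>0$.

Fix $\kappa>0$. Consider rules $g$ so close to $f$ that $\psi=g-f$ has value, gradient norm and Hessian operator norm at most $\kappa$ on $\mathcal X$. For $y\in\mathcal X$, let $q_g(y)$ be the polynomial
$$u\mapsto\psi(y)+\nabla\psi(y)\cdot(u-y)-\tfrac\kappa2|u-y|^2 .$$
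Its gradient in $y$ is $(\nabla^2\psi(y)+\kappa I)(u-y)$. Hence $q_g$ is bounded by $C_d\kappa$ and is $C_d\kappa$-Lipschitz in $y$. Choose $\kappa$ so that $C_d\kappa\le\min\{a_0,1/(2A_0)\}$. Then $\Phi_g(y)=X(f+q_g(y))$ is $\frac12$-Lipschitz.

By Taylor's theorem, $f+q_g(y)\le g$ on $\mathcal X$, with equality at $y$. If $y$ is a best response to $g$, monotonicity makes it a best response to $f+q_g(y)$. Thus $\Phi_g(y)=y$. For best responses $y,y'$ to $g,g'$, it follows that
$$|y-y'|\le|\Phi_g(y)-\Phi_{g'}(y)|+|\Phi_{g'}(y)-\Phi_{g'}(y')|\le A_0|q_g(y)-q_{g'}(y)|+\tfrac12|y-y'|.$$
The polynomial $q_g(y)-q_{g'}(y)$ is the first-order Taylor polynomial of $g-g'$ at $y$. This proves the inequality. Taking $g=g'$ proves uniqueness. ∎

### A.2 Proof of Theorem 1

Fix $\theta$. Let $X(b)$ and $W(b)$ be the report and treatment under $w_b$. By Lemma 1 they are locally Lipschitz on $B^+$, and hence Lipschitz on the ball $|b-\beta|\le h$.

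*Step 1: the derivatives of the response cancel.* Let $\mathcal N(x,b)$ be the span of the vectors $\nabla_\beta\partial_x^\alpha w_b(x)$ with $|\alpha|\le1$. Let $b$ be a point where $X$ is differentiable. If $u\perp\mathcal N(X(b),b)$, the value and gradient of $w_{b+tu}-w_b$ at $X(b)$ are $o(t)$. Lemma 1 gives $X(b+tu)-X(b)=o(t)$. Therefore
$$\nabla X_j\in\mathcal N,\qquad\nabla W=\nabla_\beta w+\sum_j(\partial_{x_j}w)\nabla X_j\in\mathcal N,\tag{4}$$
where $\mathcal N=\mathcal N(X(b),b)$.

Put $Q=I-P$. If $v=\nabla_\beta\partial_x^\alpha w$ with $|\alpha|\le1$, then $Qv=0$ identically. Also $Q\,\partial_{x_j}v=0$, because the range of $P$ includes the second derivatives. Differentiating $Qv=0$ in $x_j$ gives $(\partial_{x_j}P)v=0$, and this extends to the boundary of $\mathcal X$ by continuity. So both $Q$ and $\partial_{x_j}P$ annihilate $\mathcal N$. By (4), almost everywhere,
$$\sum_l\frac{\partial}{\partial b_l}\big[P_{il}(X(b),b)\big]=H_i+\sum_j\big[(\partial_{x_j}P)\nabla X_j\big]_i=H_i.\tag{5}$$
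From now on $b=\beta+h\epsilon$, and $P,Q,H$ are evaluated at $(X(b),b)$.

*Step 2: the mean.* Let $\varphi$ be $C^1$. Row $i$ of $\varphi(W,X)\rho(\epsilon)Q$ is a Lipschitz vector field in $\epsilon$ that vanishes on the unit sphere. By (4), $Q$ annihilates the gradient of $b\mapsto\varphi(W(b),X(b))$. By (5), the divergence of the field is therefore $-\varphi\rho\,(Qs+hH)_i$. Integrating,
$$\mathbb E[\varphi(W,X)(Qs+hH)\mid\theta]=0.$$
The vector $Qs+hH$ is integrable, and smooth test functions determine finite signed measures. So this identity holds for all bounded measurable $\varphi$.

Take $\varphi=\pi(\cdot,\cdot,\theta)-\frac12$ and use $Ps-hH=s-(Qs+hH)$. Averaging over $\theta$ gives
$$\mathbb E\,\Gamma_i=h^{-1}\mathbb E\big[(\Pi(\beta+h\epsilon)-\tfrac12)s(\epsilon)\big]=\nabla\Pi_h(\beta).$$
The last equality follows from $\mathbb Es=0$ and from differentiating $\Pi_h(\beta)=h^{-k}\int\Pi(b)\rho((b-\beta)/h)\,db$.

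*Step 3: the second moment.* Integrate the divergence of $(1-|\epsilon|^2)P\epsilon$ over the unit ball. By (5) and $P=P^\top=P^2$,
$$2\int|P\epsilon|^2=\int(1-|\epsilon|^2)(\operatorname{tr}P+hH\cdot\epsilon)\le(r+1)\int(1-|\epsilon|^2).$$
Polar coordinates give $\int(1-|\epsilon|^2)\big/\int(1-|\epsilon|^2)^2=(k+4)/4$. Hence
$$\mathbb E[|Ps|^2\mid\theta]=\frac{16\int|P\epsilon|^2}{\int(1-|\epsilon|^2)^2}\le2(r+1)(k+4).$$
Since $|\pi-\frac12|\le\frac12$ and $h|H|\le1$, we conclude that $h^2\mathbb E|\Gamma_i|^2\le(r+1)(k+4)+\frac12\le11rk$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

Each $\Pi_h$ is $\sigma$-strongly concave and $M$-Lipschitz near $B$. By Theorem 1, conditionally on the past, $\hat\Gamma^t$ has mean $\nabla\Pi_{h_t}(\hat\beta^{t-1})$ and second moment at most
$$M_t^2=M^2+\frac{11rk}{nh_t^2}.$$
Put $D_t=\mathbb E|\hat\beta^t-\beta^*|^2$ and $e_t=\Pi_{h_t}(\beta^*)-\mathbb E\,\Pi_{h_t}(\hat\beta^{t-1})$, and let $\eta_t=2/(\sigma(t+1))$. Projection onto $B$ does not increase the distance to $\beta^*$, so strong concavity gives
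$$D_t\le D_{t-1}-2\eta_t\big(e_t+\tfrac\sigma2D_{t-1}\big)+\eta_t^2M_t^2.$$
Rearranging and multiplying by $t$,
$$te_t\le\tfrac\sigma4\big[t(t-1)D_{t-1}-t(t+1)D_t\big]+M_t^2/\sigma.$$
We have $\Delta_t=e_t+c(h_t)$, where $c(h)=\Pi(\beta^*)-\Pi_h(\beta^*)$. Summing gives
$$\sum_{t=1}^Tt\Delta_t+\frac{\sigma T(T+1)}4D_T\le\frac{TM^2}\sigma+\sum_{t=1}^T\left(\frac{11rk}{\sigma nh_t^2}+t\,c(h_t)\right).\tag{6}$$
Part (a) follows from $c(h)\le Mh$.

Under (2), the symmetry of $\rho$ gives $c(h)\le Lh^2/2$. With the stated $h_t$, each summand on the right of (6) is at most
$$\frac{11rk}{\sigma nh_0^2}+\sqrt{\frac{22rkLt}{\sigma n}}.$$
So the right side of (6) is at most $aT+a'T^{3/2}$, where $a'=5\sqrt{rkL/(\sigma n)}$. This proves the first bound in (b).

The algorithm does not depend on $T$, so $S_t=\sum_{j\le t}j\Delta_j\le at+a't^{3/2}$ for every $t$. Summation by parts gives
$$\sum_{t=1}^T\Delta_t=\frac{S_T}T+\sum_{t<T}\frac{S_t}{t(t+1)}\le a\log(eT)+3a'\sqrt T.$$
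Multiplying by $n$ proves the second bound.

Finally, Jensen's inequality gives $\Pi_h\le\Pi$ on $B$, so $\Delta_t\ge0$. Dropping the first sum in (6) proves Corollary 1. ∎

### A.4 Proof of Theorem 3

*Construction.* Let $G=k/r$, and let $Z$ be uniform on $\{1,\dots,G\}$. Every agent has $\mathcal X_\theta=\mathcal X$ and $U=w-|x|^2/2$, and all break ties in the same way. The rules are $w_\beta(x,z)=a_z+b_z\cdot x$, with blocks $\beta_z=(a_z,b_z)\in\mathbb R^r$. Set
$$B=\{\max_z|\beta_z|\le\tfrac12\},\qquad B^+=\{\max_z|\beta_z|<1\}.$$
Assumption 1 holds by Example 1. Projection onto block $z$ gives rank $r$ and $K=0$.

Define $u=(W-|X|^2,X)\in\mathbb R^r$. Any rule $f$ determines a value $u_z(f)$ for each group. For $\beta\in B^+$ we have $X=b_z$, so $u_z(w_\beta)=\beta_z$.

A population is indexed by $\delta\in(0,r^{-1/2}]$ and signs $v\in\{-1,1\}^{G\times r}$. Using an independent uniform component of the type, let the payoff in group $z$ be Bernoulli with mean
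$$\bar\pi_z(u)=\frac12+\frac18\max\Big\{-2,\sum_{j=1}^r\gamma(u_j;v_{zj})\Big\},\qquad\gamma(y;\pm1)=-y^2\pm\delta^2\sin(y/\delta).$$
Since $\gamma\le-y^2+\delta|y|\le\delta^2/4$, all means lie in $[\frac14,\frac34]$.

The truncation at $-2$ is inactive on $B^+$. There $\gamma''\in[-3,-1]$, and each block of $\nabla\Pi$ has norm at most $(2+\delta\sqrt r)/(8G)\le3/(8G)$. This gives the stated $\sigma$, $L$ and $M$.

The maximum $\gamma^*$ of $\gamma$ is the same for both signs, and is at least $\delta^2(\sin\frac12-\frac14)\ge\delta^2/5$. By the first-order condition it is attained at $|y|\le\delta/2$. So the coordinatewise optimum lies in $B$.

If $y$ is zero or has the wrong sign, then $\gamma\le0$. Indeed, the sine term is nonpositive for $|y|\le\delta$, and $y^2\ge\delta^2$ otherwise. Hence every rule $f$ satisfies
$$\Pi(\beta^*)-V(f)\ge\frac{\delta^2}{40G}\,\#\{(z,j):v_{zj}u_{zj}(f)\le0\}.\tag{7}$$

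*Testing.* Suppose that flipping any one sign changes the law of the design's rules and data by at most $\frac12$ in total variation. Draw $v$ uniformly, and pair sign vectors that differ only at $(z,j)$. For each announced rule, each event in (7) then has probability at least $\frac14$. Thus some $v$ has
$$R\ge Nr\delta^2/160.\tag{8}$$

For Bernoulli means $p,p'\in[\frac14,\frac34]$, the Kullback–Leibler divergence is at most $\frac{16}3(p-p')^2$. Flipping $v_{zj}$ changes $\bar\pi_z$ by at most $\delta^2/4$ everywhere and affects no other group. Each new agent is in group $z$ with probability $1/G$. By the chain rule, the divergence between the two data laws is at most $N\delta^4/(3G)$.

Take $\delta^4=G/N$, which is allowed when $N\ge rk$. Pinsker's inequality bounds total variation by $1/\sqrt6<\frac12$, and (8) gives $R\ge\sqrt{rkN}/160$.

First-period rules are independent of $v$, and later regret is nonnegative by (7). Taking $\delta^2=1/r$ and counting only the first period gives $R\ge n/160$ for some $v$. This proves (a).

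A payoff-only design observes a Bernoulli variable with mean $G^{-1}\sum_z\bar\pi_z(u_z(f))$. A flip changes this mean by at most $\delta^2/(4G)$, so the divergence is at most $N\delta^4/(3G^2)$. Take $\delta^4=G^2/N$, which is allowed when $N\ge k^2$. Then (8) proves (b). ∎

### A.5 Proof of Lemma 2

Fix $q\in O$ and $x\in\mathcal X$. Consider the segment from the rule $f+q$ to the quadratic rule $q+\tau_xf$. Every rule on it has norm at most $2$, so is regular. All these rules have the same value and gradient at $x$.

By Lemma 1, the best response is continuous along the segment, and the part of the segment on which it equals $x$ is relatively open. That part is thus both open and closed, so
$$X(f+q)=x\iff X(q+\tau_xf)=x.\tag{9}$$
The two rules also assign the same treatment at $x$. This proves the first claim.

Write $\xi(q)=X(f+q)$, $J(x)=\tau_xf$ and $\Psi(q)=q+J(\xi(q))$. By (9), $\Psi$ is a bijection from $O$ onto
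$$\{p\in[-2,2]^m:p-J(X(p))\in O\},$$
with inverse $p\mapsto p-J(X(p))$. It is locally Lipschitz, because $\xi$ is locally Lipschitz and $J$ is $C^1$.

Differentiating a Taylor polynomial in its base point shows that column $j$ of $DJ(x)$ is the polynomial
$$u\mapsto\tfrac12(u-x)^\top\nabla^2\partial_jf(x)\,(u-x).$$
It has zero value and gradient at $x$. When $x=\xi(q)$, Lemma 1 shows that adding a small multiple of it to $q$ leaves $\xi$ unchanged. Hence $D\xi\,DJ=0$ wherever $\xi$ is differentiable, and there
$$\det D\Psi=\det(I_m+DJ\,D\xi)=\det(I_d+D\xi\,DJ)=1.$$
By the area formula, $p=\Psi(q)$ has density $\rho_0\circ\Psi^{-1}$ on $\Psi(O)$. The stated density equals this on $\Psi(O)$ and vanishes on the rest of the cube. ∎

### A.6 Proof of Theorem 4

If $\Lambda>N$, the bound follows from $R\le N$. So assume $h^{d+3}=\Lambda/N$.

*Step 1: the perturbation.* The value and gradient of $\zeta$ are bounded by $C_dh$. By Assumption 3,
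$$|V(w+\zeta)-V(w)|\le C_dL_1h\quad\text{for }w\in\mathcal W.\tag{10}$$

At a fixed $x$, we have $\nabla^2\chi(x)=-\sum_{i\le j}y_{ij}\omega_{ij}\omega_{ij}^\top$, where $y_{ij}$ is the bracket in the definition of $\chi$. The $y_{ij}$ are independent. By rotation invariance of the disc, each has density at most $1/c$. The matrices $\omega_{ij}\omega_{ij}^\top$ form a basis of the symmetric matrices. So the degree-two coefficients of $\tau_x\chi$ have joint density at most $C_d$.

The density $\rho_0$ is a product. Its factor for the $d+1$ affine coefficients is at most $(2ch)^{-(d+1)}$. Its other factor integrates to one, so its expectation in the definition of $\nu_x$ is at most $C_d$. Therefore
$$\nu_x(p)\le C_dh^{-(d+1)}\quad\text{for all }x,p.\tag{11}$$

*Step 2: the loss estimates.* Condition on the past and on the agent's type. For $p\in[-2,2]^m$, define
$$F_w(p)=\nu_{X(p)}(p-\tau_{X(p)}w),\qquad\bar F=\sum_w\mu_t(w)F_w.$$
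Apply Lemma 2 with $f=w+\chi$ and average over $\chi$. Given $w_i=w$, the polynomial $p_i$ has density $F_w$. Its overall density is thus $\bar F$.

Lemma 2 also shows that $X_i=X(p_i)$ and that $\pi_i$ is the payoff under the rule $p_i$. Hence $\hat\ell_i(w)=(1-\pi_i)F_w(p_i)/\bar F(p_i)$. Since $\mu_t(w)>0$, the density $F_w$ vanishes wherever $\bar F$ does. Integrating over $p_i$ and then $\theta$ gives
$$\mathbb E_t\hat\ell_i(w)=\ell(w):=1-\mathbb E\,V(w+\zeta),$$
where $\mathbb E_t$ conditions on the past. By (11),
$$\sum_w\mu_t(w)\mathbb E_t\hat\ell_i(w)^2\le\mathbb E_\theta\int_{\bar F>0}\frac{\sum_w\mu_t(w)F_w^2}{\bar F}\,dp\le4^m\sup_{x,p}\nu_x(p)\le C_dh^{-(d+1)}.\tag{12}$$

*Step 3: exponential weights.* Let $w^\circ$ minimize $\ell$. Put
$$g(w)=\ell(w)-\ell(w^\circ)\in[0,1],\qquad Y_t(w)=\sum_i\hat\ell_i(w)-n\ell(w^\circ).$$
Then $\mu_{t+1}\propto\mu_te^{-\eta Y_t}$ and $\eta Y_t\ge-\frac12$. Use $e^{-y}\le1-y+y^2$ for $y\ge-1$, and telescope $\log\mu_t(w^\circ)$. This gives
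$$\sum_t\Big[\sum_w\mu_t(w)Y_t(w)-Y_t(w^\circ)\Big]\le\frac\Lambda\eta+\eta\sum_t\sum_w\mu_t(w)Y_t(w)^2.$$
Agents within a batch are conditionally independent, so
$$\mathbb E_tY_t(w)=ng(w),\qquad\mathbb E_tY_t(w)^2\le n\,\mathbb E_t\hat\ell_1(w)^2+n^2g(w).$$
Let $R'=n\sum_t\mathbb E\sum_w\mu_t(w)g(w)$. Taking expectations and using (12),
$$R'\le\Lambda/\eta+C_d\eta Nh^{-(d+1)}+\eta nR'.$$
We have $\eta n\le\frac12$, $\eta\le h^{d+2}$ and $\Lambda/\eta\le2n\Lambda+Nh$. Hence $R'\le4n\Lambda+C_dNh$. By (10), $R\le R'+C_dL_1Nh$, which proves (3).

For the parametric class, a volume comparison gives a $1/T$-net in $B$ with at most $(1+2DT)^k$ points. By Assumption 3, restricting to the net costs at most $C_dL_1N/T=C_dL_1n$. This is absorbed in (3). ∎

### A.7 Proof of Theorem 5

Let $G=k/(d+1)$, and let $Z$ be uniform on $\{1,\dots,G\}$. Every agent has $\mathcal X_\theta=\mathcal X$ and $U=w-\lambda|x|^2/2$, where $\lambda=6d+1$, and all break ties in the same way. The class is $w_\beta=a_z+b_z\cdot x$ with $B=[-1,1]^k$. It meets the conditions of Theorem 4 with $D=\sqrt k$.

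In each group, the class can induce any $(W,X)\in[-1/\lambda,1/\lambda]^{d+1}$, by taking $b_z=\lambda X$ and $a_z=W-\lambda|X|^2$.

Set $\delta=(G/N)^{1/(d+3)}/(4\lambda)$. The cube above contains a grid with spacing $2\delta$ and $J\ge(\lambda\delta)^{-(d+1)}\ge4$ points. Call the open sup-norm ball of radius $\delta$ around a grid point its *cell*. The cells are disjoint.

A population assigns a grid point $c_z$ to each group. Payoffs are Bernoulli with mean
$$\tfrac12+\big(\delta-|(W,X)-c_z|_\infty\big)_+ .$$
A rule with $\|f\|\le3$ has Hessian norm at most $6d$. So (1) applies with $\alpha=1$, and every rule of norm at most $2$ is regular. Since the mean payoff is Lipschitz, (1) also gives Assumption 3 with $L_1\le C_d$. The optimal value is $\frac12+\delta$, and a rule loses $\delta/G$ for each group in which it misses the correct cell.

Fix a group $z$ and the grid points of the other groups. Let $\mathbb P_c$ be the law of the experiment when $c_z=c$. Let $\mathbb P_0$ be its law when group $z$ has constant mean payoff $\frac12$. Let $N_c$ count the agents of group $z$ whose $(W,X)$ lies in the cell of $c$. The chain rule gives
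$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)\le\tfrac{16}3\delta^2\,\mathbb E_0N_c,\qquad\sum_c\mathbb E_0N_c\le N/G.$$

Consider any one of the $N$ announced rules. Let $E_c$ be the event that it would place group $z$ in the cell of $c$. These events are disjoint. By the inequalities of Pinsker and Jensen,
$$\frac1J\sum_c\mathbb P_c(E_c)\le\frac1J+\sqrt{\frac{8\delta^2N}{3GJ}}\le\frac14+\sqrt{\frac83\,4^{-(d+3)}}<\frac12,$$
where we used $\delta^2/J\le(\lambda\delta)^{d+3}=4^{-(d+3)}G/N$.

Now draw the $c_z$ independently and uniformly. Each announced rule misses each group's cell with probability at least $\frac12$. Some population therefore has
$$R\ge N\delta/2\ge c_d\,k^{\frac1{d+3}}N^{\frac{d+2}{d+3}}.\qquad∎$$
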